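\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\spn}{sp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\title{An Elementary Convergence Proof for Whittle Index Q-Learning in a Latent Markovian Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the MARBLE model of Amiri, Avrachenkov, El Mimouni, and Magn\'usson, a hidden Markov chain modulates the arms of a Restless Multi-Armed Bandit (RMAB). Their main theorem states that synchronous Q-learning with Whittle Indices (QWI) converges almost surely to the Q-function and the indices of the environment-averaged arms. We give a short, self-contained proof that uses no differential equations and no stochastic approximation theorem. The subsidy for passivity is the same in every state, so it cancels when two states are compared. This yields a deterministic bound on the index estimates by one induction. A martingale and two scalar estimates then give convergence. The proof also shows that, with or without indexability, every limit point of the index estimates is a root of the action gap.
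\end{abstract}

\section{Introduction}

A Restless Multi-Armed Bandit (RMAB) models a controller that shares a limited resource among many randomly evolving processes. Whittle's policy \cite{whittle} serves the processes whose current states have the highest indices. When the dynamics are unknown, the indices must be learned from samples.

Q-learning with Whittle Indices (QWI) does this on two timescales, updating a Q-table quickly and an index estimate slowly. It was developed for average rewards in \cite{ab} and for discounted rewards in \cite{robledo}. The study in \cite{marble} introduced MARBLE (Multi-Armed Restless Bandits in a Latent Markovian Environment), where the rewards and transitions depend on a hidden Markov chain. Its main result, \cite[Theorem~IV.1]{marble}, is the almost sure convergence of synchronous QWI under Markov-Averaged Indexability (MAI).

These analyses rest on the Ordinary Differential Equation (ODE) method for Stochastic Approximation (SA). The argument in \cite{marble} combines Borkar's two-timescale theorem \cite{borkar}, the Borkar--Meyn theorem \cite{bm}, LaSalle's principle, and the Robbins--Siegmund lemma. Boundedness of the iterates is the main obstacle, since each timescale drives the other. In \cite{ab} it is obtained from the two-timescale stability criterion of \cite{lb}. The recent work \cite{mahadevan} extends that criterion to Markovian noise through rescaled trajectories and limiting ODEs on both timescales. The finite-time analysis in \cite{chandak} also allows Markovian noise, but it assumes contractive mappings, which indexability does not provide on the slow timescale.

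We prove the theorem of \cite{marble} directly from the update rules. The new ingredient is a region, defined by the span of the Q-table with the subsidy removed, that the iterates cannot leave on any sample path. The remaining techniques are classical. The span seminorm is standard in dynamic programming \cite{puterman}, and ordinary Q-learning was bounded by induction in \cite{gosavi}. We sum the noise by the martingale approximation of \cite{gordin,mcleish}, absorb its tail into the iterate as in the perturbed-state method \cite{ky}, and finish with the usual crossing argument for scalar recursions (see \cite{pemantle}). Each step is carried out in full. The only results we quote are Banach's fixed-point theorem, the geometric mixing of finite Markov chains, and the convergence of $L^2$-bounded martingales.

\section{Preliminaries}

\subsection{The restless multi-armed bandit}

There are $N$ arms, each with a finite state space $\cS$ and actions $a\in\{0,1\}$, where $0$ is passive and $1$ is active. The controller activates $M$ arms per period and discounts rewards by $\gamma\in(0,1)$. Whittle's relaxation replaces the budget by a subsidy $\lambda$ paid for the passive action, which separates the problem into single-arm problems. The index of a state is the subsidy at which both actions are equally good there.

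A \emph{table} is a real function on $\cS\times\{0,1\}$. We write $\|x\|$ for the maximum norm and
\[
\spn(x)=\max x-\min x
\]
for the span seminorm, both taken over all entries of $x$.

\subsection{Synchronous Q-learning with Whittle index (QWI)}

For each arm $i$ and reference state $z\in\cS$, QWI maintains a table $Q^{i,z}_k$ and an index estimate $\lambda^i_k(z)$. The updates for different pairs $(i,z)$ do not interact, so we drop these labels when the pair is fixed. The initial values are arbitrary constants; random initial values reduce to this case by conditioning.

At iteration $k$, the learner receives for every $(s,a)$ a reward $R_k(s,a)$ and a simulated next state $S'_k(s,a)$. With
\begin{align*}
V_k(s)&=\max_a Q_k(s,a),\qquad \chi(s,a)=1-a,\\
Y_k(s,a)&=R_k(s,a)+\gamma V_k\bigl(S'_k(s,a)\bigr),
\end{align*}
the updates of \cite[Algorithm~1]{marble} read
\begin{align}
Q_{k+1}&=(1-\alpha_k)Q_k+\alpha_k(Y_k+\lambda_k\chi),\label{eq:Q}\\
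\lambda_{k+1}&=\lambda_k+\beta_k\bigl(Q_{k+1}(z,1)-Q_{k+1}(z,0)\bigr).\label{eq:lam}
\end{align}

\begin{assumption}[Stepsizes]\label{as:step}
The stepsizes are deterministic and nonnegative. They satisfy $\sum_k\alpha_k=\sum_k\beta_k=\infty$, $\sum_k(\alpha_k^2+\beta_k^2)<\infty$, and $\beta_k=o(\alpha_k)$.
\end{assumption}

\section{MARBLE: Model and Averaged Arm}

We recall the model and the assumptions of \cite{marble}.

\begin{definition}[MARBLE]
The latent environment $\{E_k\}$ is an irreducible, aperiodic Markov chain on a finite set $\cE$, with transition matrix $H$ and stationary law $\mu$. In environment $e$, arm $i$ has reward table $r^i_e$ and transition kernel $p^i_e$. The \emph{averaged arm} has reward table $r^i_\cE=\sum_e\mu(e)r^i_e$ and kernel $p^i_\cE=\sum_e\mu(e)p^i_e$.
\end{definition}

Such a chain mixes geometrically \cite[Theorem~4.9]{lp}: there are $C<\infty$ and $\rho\in(0,1)$ such that, for all $e\in\cE$ and $j\ge0$,
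\begin{equation}\label{eq:mix}
\sum_{e'}\bigl|H^j(e'\mid e)-\mu(e')\bigr|\le C\rho^j.
\end{equation}

Rewards come from the current environment, so $R_k=r_{E_k}$. Next states come from a \emph{calibrated simulator}, which samples the averaged kernel. Formally, let $\F_k$ be generated by $E_0,\dots,E_k$ and all samples drawn before iteration $k$. Then $Q_k$ and $\lambda_k$ are $\F_k$-measurable, and
\begin{equation}\label{eq:sample}
\begin{aligned}
\Pr[E_{k+1}=e\mid\F_k]&=H(e\mid E_k),\\
\Pr[S'_k(s,a)=s'\mid\F_k]&=p_\cE(s'\mid s,a).
\end{aligned}
\end{equation}
The law of $E_0$ is arbitrary.

\begin{assumption}[Boundedness]\label{as:bdd}
$\|r^i_e\|\le R_{\max}<\infty$ for all $i$ and $e$.
\end{assumption}

The Bellman operator of the averaged arm is
\begin{align*}
(T_\lambda Q)(s,a)={}&r_\cE(s,a)+\lambda(1-a)\\
&+\gamma\sum_{s'}p_\cE(s'\mid s,a)\max_{a'}Q(s',a').
\end{align*}
Maxima and averages are nonexpansive in $\|\cdot\|$, so
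\begin{equation}\label{eq:contr}
\|T_\lambda Q-T_\nu Q'\|\le|\lambda-\nu|+\gamma\|Q-Q'\|.
\end{equation}
Hence $T_\lambda$ is a contraction and has a unique fixed point $\bar Q_\lambda$. Applying Eq.~\eqref{eq:contr} to two fixed points gives
\begin{equation}\label{eq:lip}
\|\bar Q_\lambda-\bar Q_\nu\|\le|\lambda-\nu|/(1-\gamma).
\end{equation}
In particular, the \emph{action gap}
\[
f^i_z(\lambda)=\bar Q^i_\lambda(z,1)-\bar Q^i_\lambda(z,0)
\]
is Lipschitz in $\lambda$.

\begin{assumption}[MAI]\label{as:mai}
For every arm $i$, the passive region $\{z:f^i_z(\lambda)\le0\}$ grows monotonically from $\varnothing$ to $\cS$ as $\lambda$ increases.
\end{assumption}

Under MAI, the Whittle index
\[
\bar\lambda^i_\star(z)=\inf\{\lambda:f^i_z(\lambda)\le0\}
\]
is finite, and by continuity it is a root of $f^i_z$. The theorem in \cite{marble} specifies its limit as \emph{the} root of $f^i_z$, and its proof uses that there is only one. We adopt the same meaning, which is already implicit in Whittle's definition of the index (see \cite{ggk} and \cite[Remark~3.1]{nm}). Section~\ref{sec:ex} shows that the statement would be false if several roots were allowed.

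\section{Main Results}

Part (ii) below is \cite[Theorem~IV.1]{marble}, stated for all entries of the Q-table. It follows at once from part (i), which requires neither MAI nor a unique root.

\begin{theorem}\label{thm:main}
Consider synchronous QWI in the MARBLE model with calibrated simulators, under Assumptions~\ref{as:step} and~\ref{as:bdd}. Almost surely, the following hold for every arm $i$ and state $z$.
\begin{enumerate}
\item[(i)] The sequence $\lambda^i_k(z)$ is bounded, each of its limit points is a root of $f^i_z$, and $\|Q^{i,z}_k-\bar Q^i_{\lambda^i_k(z)}\|\to0$.
\item[(ii)] Under MAI, with $\bar\lambda^i_\star(z)$ the (unique) root of $f^i_z$,
\[
\lambda^i_k(z)\to\bar\lambda^i_\star(z)
\quad\text{and}\quad
Q^{i,z}_k\to\bar Q^i_{\bar\lambda^i_\star(z)}.
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch.}
With the subsidy removed, a Q-update shrinks a large span by a fraction of order $\alpha_k$, while an index update enlarges it by a fraction of order at most $\beta_k$. This bounds both the index estimates and the noise. The weighted noise series then converges, and contraction makes $Q_k$ follow $\bar Q_{\lambda_k}$. Finally, $\lambda_k$ can eventually pass a point with nonzero gap in only one direction, so it cannot accumulate there.

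\begin{proof}
There are finitely many pairs $(i,z)$, so we fix one and write $f=f^i_z$.

\paragraph{Boundedness}
Let $W_k=Q_k-\lambda_k\chi$ and $U_k=Q_{k+1}-\lambda_k\chi$. Eqs.~\eqref{eq:Q} and~\eqref{eq:lam} become
\begin{align}
U_k&=(1-\alpha_k)W_k+\alpha_kY_k,\label{eq:U}\\
\lambda_{k+1}&=(1-\beta_k)\lambda_k+\beta_k\bigl(U_k(z,1)-U_k(z,0)\bigr),\label{eq:avg}\\
W_{k+1}&=U_k-(\lambda_{k+1}-\lambda_k)\chi.\label{eq:W}
\end{align}
The subsidy cancels between any two states $s$ and $s'$:
\begin{align}
V_k(s)-V_k(s')&\le\max_a\bigl(Q_k(s,a)-Q_k(s',a)\bigr)\notag\\
&=\max_a\bigl(W_k(s,a)-W_k(s',a)\bigr)\notag\\
&\le\spn(W_k).\label{eq:cancel}
\end{align}
Therefore $\spn(Y_k)\le2R_{\max}+\gamma\spn(W_k)$.

Choose $k_0$ such that $\alpha_k\le1$ and $4\beta_k\le(1-\gamma)\alpha_k$ for all $k\ge k_0$. From now on, $k\ge k_0$. The iterates at time $k_0$ have finitely many possible values. Hence there is a deterministic $K\ge4R_{\max}/(1-\gamma)$ such that
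\begin{equation}\label{eq:inv}
\spn(W_k)\le K\quad\text{and}\quad|\lambda_k|\le K
\end{equation}
for $k=k_0$. If Eq.~\eqref{eq:inv} holds at time $k$, then Eq.~\eqref{eq:U} gives
\begin{align*}
\spn(U_k)&\le(1-\alpha_k)K+\alpha_k(2R_{\max}+\gamma K)\\
&\le K-\tfrac12(1-\gamma)\alpha_kK\le K-2K\beta_k.
\end{align*}
So Eq.~\eqref{eq:avg} is a convex combination of two numbers in $[-K,K]$. It follows that $|\lambda_{k+1}|\le K$ and
\begin{equation}\label{eq:inc}
|\lambda_{k+1}-\lambda_k|\le2K\beta_k.
\end{equation}
Since $\spn(\chi)=1$, Eq.~\eqref{eq:W} yields $\spn(W_{k+1})\le K$. By induction, Eqs.~\eqref{eq:inv} and~\eqref{eq:inc} hold for all $k\ge k_0$.

\paragraph{Noise}
Let $\xi_k=Y_k+\lambda_k\chi-T_{\lambda_k}Q_k$, that is,
\begin{align*}
&\xi_k(s,a)=r_{E_k}(s,a)-r_\cE(s,a)\\
&\quad+\gamma\Bigl(V_k\bigl(S'_k(s,a)\bigr)-\sum_{s'}p_\cE(s'\mid s,a)V_k(s')\Bigr).
\end{align*}
This table is $\F_{k+1}$-measurable, and $\|\xi_k\|\le2R_{\max}+K$ by Eqs.~\eqref{eq:cancel} and~\eqref{eq:inv}. By Eq.~\eqref{eq:sample}, the second line has mean zero given $\F_k$. The tower property therefore gives, for $j\ge0$,
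\[
\E[\xi_{k+j}\mid\F_k]=\sum_e\bigl(H^j(e\mid E_k)-\mu(e)\bigr)r_e.
\]
Define $u_k=\sum_{j\ge0}\alpha_{k+j}\E[\xi_{k+j}\mid\F_k]$. By Eq.~\eqref{eq:mix},
\[
\|u_k\|\le c_k:=CR_{\max}\sum_{j\ge0}\rho^j\alpha_{k+j},
\]
and $\sum_kc_k^2<\infty$ by the triangle inequality in $\ell^2$. Since $\E[\alpha_k\xi_k+u_{k+1}\mid\F_k]=u_k$, the tables
\[
D_k=\alpha_k\xi_k+u_{k+1}-u_k
\]
are martingale differences, and $\sum_k\E\|D_k\|^2<\infty$. Each entry of their partial sums is thus an $L^2$-bounded martingale, and so converges almost surely \cite[Sec.~12.1]{williams}. The terms $u_{k+1}-u_k$ telescope and $u_k\to0$. Hence $\sum_k\alpha_k\xi_k$ converges almost surely. We fix a sample path on which it does.

\paragraph{Fast timescale}
Let $t_k=\sum_{j\ge k}\alpha_j\xi_j$, so that $t_k\to0$. Eq.~\eqref{eq:Q} can be written as
\[
Q_{k+1}+t_{k+1}=(1-\alpha_k)(Q_k+t_k)+\alpha_k(T_{\lambda_k}Q_k+t_k).
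\]
Put $d_k=\|Q_k+t_k-\bar Q_{\lambda_k}\|$. By Eq.~\eqref{eq:contr},
\[
\|T_{\lambda_k}Q_k+t_k-\bar Q_{\lambda_k}\|\le\gamma d_k+2\|t_k\|.
\]
Using Eqs.~\eqref{eq:lip} and~\eqref{eq:inc} to pass from $\bar Q_{\lambda_k}$ to $\bar Q_{\lambda_{k+1}}$, we obtain
\[
d_{k+1}\le\bigl(1-(1-\gamma)\alpha_k\bigr)d_k+2\alpha_k\|t_k\|+\frac{2K\beta_k}{1-\gamma}.
\]
The last two terms are $o(\alpha_k)$. Thus, for each $\varepsilon>0$ and all large $k$,
\[
d_{k+1}-\varepsilon\le\bigl(1-(1-\gamma)\alpha_k\bigr)(d_k-\varepsilon).
\]
Iterating and using $\sum_k\alpha_k=\infty$ gives $\limsup_kd_k\le\varepsilon$. Consequently,
\begin{equation}\label{eq:track}
\|Q_k-\bar Q_{\lambda_k}\|\to0.
\end{equation}

\paragraph{Slow timescale}
By Eqs.~\eqref{eq:lip}, \eqref{eq:inc}, and~\eqref{eq:track}, we have $Q_{k+1}-\bar Q_{\lambda_k}\to0$. So Eq.~\eqref{eq:lam} becomes
\[
\lambda_{k+1}=\lambda_k+\beta_k\bigl(f(\lambda_k)+o(1)\bigr).
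\]
Suppose that $x$ is a limit point of $\lambda_k$ with $f(x)>0$. Choose $\delta,\eta>0$ such that $f\ge2\eta$ on $I=[x-2\delta,x+2\delta]$. From some time on, all steps have length at most $\delta$, and
\[
\lambda_{k+1}\ge\lambda_k+\eta\beta_k\quad\text{whenever }\lambda_k\in I.
\]
The sequence visits $I$ after that time. Since $\sum_k\beta_k=\infty$, it then leaves $I$ to the right. Afterwards it stays above $x+\delta$, because a step from inside $I$ does not decrease it, and a step from above $x+2\delta$ lowers it by at most $\delta$. This contradicts the choice of $x$. The case $f(x)<0$ is symmetric. Together with Eqs.~\eqref{eq:inv} and~\eqref{eq:track}, this proves (i).

In the setting of (ii), the bounded sequence $\lambda_k$ has $\bar\lambda_\star$ as its only possible limit point, so $\lambda_k\to\bar\lambda_\star$. Eqs.~\eqref{eq:lip} and~\eqref{eq:track} then give $Q_k\to\bar Q_{\bar\lambda_\star}$.
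\end{proof}

This route also avoids three steps of the argument in \cite{marble} that need repair. First, that argument treats $\xi_k$ as a martingale difference. Past rewards can reveal $E_{k-1}$, however, and then the conditional law of $E_k$ is $H(\cdot\mid E_{k-1})$ rather than $\mu$. The term $u_k$ accounts for this dependence. Second, it bounds $Q_k$ through an ODE with a frozen subsidy before $\lambda_k$ is known to be bounded. The induction for Eq.~\eqref{eq:inv} treats both variables together. Third, it takes $f$ to be decreasing, although MAI constrains only the sign of $f$. The proof above uses no monotonicity.

\section{An Example with Several Roots}\label{sec:ex}

We now show that the uniqueness implicit in ``the root'' cannot be removed from Theorem~\ref{thm:main}(ii). Take a single environment, $\gamma=1/2$, and $\cS=\{z,s_0,s_1\}$. Action $a$ moves $z$ to $s_a$, and the states $s_0,s_1$ are absorbing. Let $r(s_0,0)=r(s_1,1)=-1$, and let all other rewards be zero.

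The optimal values at $s_1$ and $s_0$ are $2\max\{\lambda,-1\}$ and $2\max\{\lambda-1,0\}$, respectively. The gaps are $f_{s_1}(\lambda)=-1-\lambda$, $f_{s_0}(\lambda)=1-\lambda$, and
\[
f_z(\lambda)=-\lambda+\max\{\lambda,-1\}-\max\{\lambda-1,0\}.
\]
The passive region is empty for $\lambda<-1$, equals $\{z,s_1\}$ for $-1\le\lambda<1$, and equals $\cS$ for $\lambda\ge1$. Thus MAI holds and $\bar\lambda_\star(z)=-1$, but $f_z$ vanishes on all of $[-1,1]$.

The updates are deterministic here. For each $c\in[-1,1]$, the pair $(\bar Q_c,c)$ is a fixed point of Eqs.~\eqref{eq:Q} and~\eqref{eq:lam} at the reference state $z$. Hence QWI need not approach $\bar\lambda_\star(z)$, or any other root specified independently of the initial values. Every limit that Theorem~\ref{thm:main}(i) permits occurs in this example.

\section{Conclusion}

We gave an elementary proof that synchronous QWI converges almost surely in the MARBLE model. Removing the subsidy from the Q-table exposes an invariant region, which replaces the stability theory for two-timescale SA. Convergence then follows from one martingale and two scalar estimates, and indexability serves only to identify the limit as a Whittle index. The invariant region relies on all entries being updated together, so asynchronous QWI would require a further argument.

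\end{document}
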